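\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\vec}{\mathbf}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\title[The accelerated Neumann series iteration]{A central limit theorem for the accelerated Neumann series iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $n\times n$ symmetric or Hermitian matrix with Haar eigenvectors and independent eigenvalues, uniform on $[-1,1]$. We ask how many Neumann iterates are needed to solve $(I-A)\vec x=\vec b$ if they may be combined linearly in the best possible way. For a unit vector $\vec b$, a fixed error tolerance and exact arithmetic, the answer is $\sqrt{n\log n}+\sqrt{n\log 4}\,Z_n$, where $Z_n$ is asymptotically standard normal and asymptotically independent of the largest eigenvalue. The conjugate gradient and MINRES algorithms obey the same law. This follows from a central limit theorem for the logarithm of the error. It holds for the eigenvalue densities proportional to $(1-\lambda^2)^{\gamma-1}$, $\gamma>1/2$, at iterations $n^{1/(2\gamma)}\ll k\le t_0n$ with $t_0<1$, where convergence is superlinear.
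\end{abstract}
\maketitle

\section{Introduction}

A slowly convergent iteration can be accelerated by combining its iterates. This idea underlies the Chebyshev semi-iterative method \cite{GV}. When it is applied to the partial sums of the Neumann series $\sum_i A^i\vec b$, the combination with the smallest energy error is the conjugate gradient iterate of Hestenes and Stiefel \cite{HS}. The combination with the smallest residual is the MINRES iterate \cite{PS}.

Zhang and Trogdon \cite{ZT} studied the unaccelerated iteration on random matrices. Their first example has Haar eigenvectors and independent eigenvalues, uniform on $[-1,1]$. For this ensemble their upper bound on the halting time behaves like $n\log n/X$, where $X$ is the exponential limit of $n(1-\lambda_{\max})$. We ask what becomes of this law when the same iterates are used optimally. We find that, for a unit right-hand side and a fixed error tolerance $\epsilon$, the halting time $k_\epsilon$ satisfies
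\begin{equation}\label{eq:intro}
 \frac{k_\epsilon}{\sqrt n}-\sqrt{\log n}\ \to\ \mathcal N(0,\log 4)
\end{equation}
in distribution, and that the limit is independent of $X$. The classical condition number estimate gives only $O(\sqrt n\log n)$ iterations. Thus the extreme eigenvalues predict neither the order of the halting time nor its fluctuations. The limit \eqref{eq:intro} is a case of Theorem~\ref{t:main}, which covers the densities proportional to $(1-\lambda^2)^{\gamma-1}$, $\gamma>1/2$, and allows exponentially small tolerances up to an explicit rate.

The mechanism is superlinear convergence \cite{SV}: the method removes the eigenvalues near the edges of the spectrum as it proceeds. The closest earlier work is that of Beckermann and Kuijlaars \cite{BK1,BK2}, surveyed in \cite{K}. They used the constrained equilibrium problem of Rakhmanov \cite{R} and Dragnev and Saff \cite{DS} to bound the logarithm of the error up to $o(n)$ when $k/n\to t$, and they studied the sharpness of this bound. The functions $r$ and $M$ below come from that theory. A remainder $o(n)$ is too large to locate the halting time at a fixed tolerance, or to detect fluctuations at any tolerance. Finer results on polynomials are known for regularly spaced nodes \cite{CR,BKMM}, which independent points are not. For sample covariance matrices, concentration and Gaussian fluctuations of the errors were established in \cite{DT,PT,DiT}. Those results concern the early iterations, before the bulk eigenvalues are resolved individually. To our knowledge, no limit law for fluctuations in the superlinear phase has been proved before.

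Section 2 defines the algorithm and its halting times. Section 3 states the results and works out two examples. Section 4 contains the proofs. Appendix~\ref{a:other} extends \eqref{eq:intro} to densities that are bounded below and Lipschitz at $1$.

\section{The algorithm}

\subsection{The accelerated iteration}
Let $A$ be real symmetric or Hermitian, with eigenvalues $\lambda_j\in(-1,1)$ and orthonormal eigenvectors $\vec q_j$. Put $\vec x=(I-A)^{-1}\vec b$. The Neumann iterates are $\vec x_k=\sum_{i<k}A^i\vec b$. All arithmetic is exact.

\begin{definition}
For $s\in\{0,1,2\}$, let $\vec y_k^{(s)}$ minimize $\|(I-A)^{1-s/2}(\vec x-\vec y)\|$ over $\vec y\in\operatorname{span}\{\vec x_1,\dots,\vec x_k\}$, and let $E_s(k)$ be the minimum.
\end{definition}

The case $s=0$ is MINRES, and $s=1$ is the conjugate gradient algorithm. The case $s=2$ gives the smallest error that any combination of the iterates can have. The vectors in the span are those of the form $\vec x-p(A)\vec x$ with $\deg p\le k$ and $p(1)=1$. Hence, with $w_j=|\vec q_j^*\vec b|^2$,
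\begin{equation}\label{eq:poly}
 E_s(k)=\min_{\deg p\le k,\ p(1)=1}\|p\|_s,\qquad
 \|p\|_s^2=\sum_{j=1}^n\frac{w_j|p(\lambda_j)|^2}{(1-\lambda_j)^s}.
\end{equation}

\subsection{Halting criterion}
\begin{definition}
For $\epsilon>0$, the error and residual halting times are
\[
 k_\epsilon^{(s)}=\min\{k:\|\vec x-\vec y_k^{(s)}\|<\epsilon\},\qquad
 k_\epsilon^*=\min\{k:E_0(k)<\epsilon\}.
\]
\end{definition}

The next proposition lets us treat the three methods together.

\begin{proposition}\label{p:sandwich}
Let $\mu=1-\lambda_{\max}$. For $s\in\{0,1,2\}$,
\[
 E_2(k)\le\|\vec x-\vec y_k^{(s)}\|\le\mu^{-1}E_0(k).
\]
Consequently $\{\mu^{-1}E_0(k)<\epsilon\}\subset\{k^{(s)}_\epsilon\le k\}\subset\{E_2(k)<\epsilon\}$.
\end{proposition}
\begin{proof}
Every polynomial satisfies $\|p\|_2\le\mu^{-1/2}\|p\|_1\le\mu^{-1}\|p\|_0$. If $p$ attains $E_s(k)$, this gives $E_2(k)\le\|p\|_2\le\mu^{s/2-1}E_s(k)\le\mu^{-1}E_0(k)$. The inclusions follow because $E_2$ is nonincreasing.
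\end{proof}

\section{Results}

\subsection{Main theorem}
\begin{definition}\label{d:ens}
Fix $\gamma>1/2$ and put $\alpha=1/\gamma$. Let $\sigma$ be the probability measure $c_\gamma(1-\lambda^2)^{\gamma-1}d\lambda$ on $[-1,1]$. Let
\[
 A=Q\operatorname{diag}(\lambda_1,\dots,\lambda_n)Q^*,
\]
where the $\lambda_j$ are independent with law $\sigma$, and $Q$ is an independent Haar orthogonal or unitary matrix. Let $\vec b$ be a deterministic unit vector, real in the orthogonal case.
\end{definition}

The variable $n^\alpha(1-\lambda_{\max})$ converges in distribution to a Weibull variable $X>0$, so $\alpha$ is the exponent that appears in \cite{ZT}.

\begin{definition}\label{d:MW}
For $0<t<1$, put $r=r(t)=(1-t^{2/(2\gamma-1)})^{1/2}$ and
\[
 G_t(\lambda)=\mathbf 1_{\{|\lambda|>r\}}\arcosh\frac{|\lambda-r^2|}{r(1-\lambda)}.
\]
Define
\[
 M(t)=\int_0^t\artanh\big(\tau^{1/(2\gamma-1)}\big)\,d\tau,\qquad
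 W(t)=\operatorname{Var}G_t(\lambda_1).
\]
The first integral also defines $M(1)<\infty$.
\end{definition}

\begin{theorem}\label{t:main}
Let $A$ and $\vec b$ be as in Definition~\ref{d:ens}, and let $\epsilon=\epsilon_n>0$. Suppose that $H_n=\log(n^{\alpha-1/2}/\epsilon)$ satisfies
\[
 H_n\to\infty,\qquad \limsup_{n\to\infty}H_n/n<M(1),
\]
and define $t_n$ by $nM(t_n)=H_n$. Then, for each $s\in\{0,1,2\}$,
\[
 \left(\frac{M'(t_n)\,(k^{(s)}_\epsilon-nt_n)}{\sqrt{nW(t_n)}},\ n^\alpha(1-\lambda_{\max})\right)\to(Z,X)
\]
in distribution, where $Z$ is standard normal and independent of $X$. The same statement holds for $k_\epsilon^*$ if $H_n$ is defined as $\log(n^{-1/2}/\epsilon)$.
\end{theorem}

This is a consequence of a limit theorem for the error itself.

\begin{theorem}\label{t:error}
Let $A$ and $\vec b$ be as in Definition~\ref{d:ens}. Let $k=k_n$ be integers with $k/n^{\alpha/2}\to\infty$ and $\limsup k/n<1$. Then, for each $s\in\{0,1,2\}$,
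\[
 \frac{\log\|\vec x-\vec y_k^{(s)}\|-(\alpha-\frac12)\log n+nM(k/n)}{\sqrt{nW(k/n)}}\to Z
\]
in distribution, jointly with $n^\alpha(1-\lambda_{\max})\to X$, where $Z$ is standard normal and independent of $X$. The error $\|\vec x-\vec y_k^{(s)}\|$ may be replaced by $\mu^{-1}E_0(k)$ or by $n^\alpha E_0(k)$.
\end{theorem}

\begin{remark}
The proof shows that the fluctuation comes from the linear statistic $\sum_jG_t(\lambda_j)$, with $t$ close to $k/n$. This sum involves the eigenvalues outside $[-r(t),r(t)]$. At a fixed tolerance there are only $O(\log n)$ of them, so one should expect the normal limit to be approached slowly. The theorems do not cover $k=O(n^{\alpha/2})$, or the Jacobi unitary ensemble of \cite{ZT}.
\end{remark}

\subsection{Examples}
As $t\to0$ we have $M(t)\sim(1-\alpha/2)\,t^{2/(2-\alpha)}$. Lemma~\ref{l:moments} will show that
\begin{equation}\label{eq:Wsmall}
 W(t)\sim\kappa_\gamma\,t^{2/(2-\alpha)},\qquad
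 \kappa_\gamma=4c_\gamma\int_0^1\rho(1-\rho^2)^{\gamma-1}\artanh^2\rho\,d\rho.
\end{equation}

\subsubsection{Uniform eigenvalues}
Here $\gamma=\alpha=1$, $r(t)=\sqrt{1-t^2}$, and
\[
 M(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\tfrac12t^2+O(t^4).
\]
In particular $M(1)=\log2$. Integration by parts gives $\kappa_1=2\int_0^1\artanh\rho\,d\rho=\log4$. Suppose that $\log(n/\epsilon^2)$ tends to infinity and is $o(n^{2/3})$. Then $\sqrt n\,t_n=\sqrt{\log(n/\epsilon^2)}+o(1)$, and Theorem~\ref{t:main} gives
\[
 \frac{k_\epsilon^{(s)}}{\sqrt n}-\sqrt{\log(n/\epsilon^2)}\ \to\ \mathcal N(0,\log4).
\]
So the limiting variance is the same throughout this range of tolerances. For fixed $\epsilon$ we obtain \eqref{eq:intro}, and in that case the law is universal in the following sense.

\begin{theorem}\label{t:univ}
In Definition~\ref{d:ens}, replace $\sigma$ by a probability density $f$ on $[-1,1]$ with $\inf f>0$ and $|f(\lambda)-f(1)|\le C(1-\lambda)$. For fixed $\epsilon>0$ and $s\in\{0,1,2\}$,
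\[
 \frac{k_\epsilon^{(s)}}{\sqrt{2f(1)n}}-\sqrt{\log n}\ \to\ \mathcal N(0,\log4)
\]
in distribution.
\end{theorem}

\subsubsection{Other edge exponents}
Let $1/2<\alpha<2$ and fix $\epsilon$. The bound of \cite{ZT} for the unaccelerated iteration behaves like $\alpha n^\alpha\log n/X$. Theorem~\ref{t:main} gives
\[
 k_\epsilon^{(s)}\sim n^{\alpha/2}\left(\frac{2\alpha-1}{2-\alpha}\log n\right)^{1-\alpha/2}
\]
in probability, with Gaussian fluctuations of relative size $(\log n)^{-1/2}$. For independent semicircular eigenvalues, $\alpha=2/3$ and the leading term is $n^{1/3}(\frac14\log n)^{2/3}$.

\section{Lemmas and the proof of Theorem~\ref{t:main}}

We first write down an explicit random signed measure $\nu$ whose logarithmic potential is constant on $[-r,r]$. We then select a set $T$ of eigenvalues whose counting function follows that of $\nu$. The polynomial vanishing on $T$ gives an upper bound in \eqref{eq:poly}, and Lagrange interpolation on $T$ gives a matching lower bound.

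Fix $t_0<1$ and let $0<t\le t_0$. Put $k=nt$, which for now need not be an integer. Put $r=r(t)$, $S=[-r,r]$ and
\begin{equation}\label{eq:J}
 J=n(1-r^2)^\gamma=k\sqrt{1-r^2},\qquad\text{so that}\qquad k/J=(n/J)^{\alpha/2}\ge1.
\end{equation}
Constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $\gamma$ and $t_0$. We assume that $J$ is larger than such a constant. Note that $r\ge r(t_0)>0$. For $x\in[-1,1]$ set
\[
 u(x)=n\sigma([x,1])\asymp n(1-x)^\gamma,\qquad L(x)=\log(J+u(x)).
\]
The expected number of eigenvalues outside $S$ is $2u(r)\asymp J$. We need the logarithm of the error up to $o(\sqrt J)$. Since $J$ may be of order $\log n$ or smaller, we cannot lose powers of $n$. For this reason the estimates below involve $L(x)$ in place of $\log n$.

We recall some standard potential theory \cite[Chapter II]{ST}. Let $\phi(z)=(z-\sqrt{z^2-r^2})/r$ map the complement of $S$ to the unit disk. The Green functions with pole at a real $y\notin S$ and at infinity are
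\[
 g(z,y)=\log\left|\frac{1-\phi(z)\phi(y)}{\phi(z)-\phi(y)}\right|,\qquad g(z)=-\log|\phi(z)|.
\]
We set them to zero if an argument lies in $S$. For real $x\notin S$ we have $g(x)=\artanh(\sqrt{x^2-r^2}/|x|)$. The M\"obius map $y\mapsto(y-r^2)/(r(1-y))$ sends $S$ to $[-1,1]$ and $1$ to $\infty$, so $g(1,y)=G_t(y)$. The equilibrium measure of $S$ and the harmonic measure seen from $y\notin S$ are
\[
 \omega(d\xi)=\frac{d\xi}{\pi\sqrt{r^2-\xi^2}},\qquad
 \omega^y(d\xi)=\frac{\sqrt{y^2-r^2}}{|y-\xi|}\,\omega(d\xi).
\]
For $y\in S$ put $\omega^y=\delta_y$. These are probability measures on $S$, and
\begin{equation}\label{eq:pot}
\begin{aligned}
 \int\log|z-\xi|\,\omega(d\xi)&=g(z)+\log(r/2),\\
 \int\log|z-\xi|\,\omega^y(d\xi)&=\log|z-y|+g(z,y)-g(y).
\end{aligned}
\end{equation}
We write $\omega_\tau$ and $g_\tau(z)$ for $\omega$ and $g(z)$ with $t$ replaced by $\tau\in(0,1)$.

\begin{definition}
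Let $N=\sum_j\delta_{\lambda_j}$ and $\beta=\sum_{\lambda_j\notin S}\omega^{\lambda_j}$. Define
\[
 \nu=k\omega+\sum_j(\delta_{\lambda_j}-\omega^{\lambda_j}),\qquad
 V(z)=kg(z)-\sum_jg(z,\lambda_j),\qquad \Phi_t=V(1).
\]
\end{definition}

The signed measure $\nu$ has total mass $k$. It equals $N$ outside $S$ and $k\omega-\beta$ on $S$. By \eqref{eq:pot},
\begin{equation}\label{eq:V}
 \int\log\frac{|z-y|}{1-y}\,\nu(dy)=V(z)-\Phi_t .
\end{equation}

The mixture representation in the first lemma is familiar from the constrained equilibrium problem; see \cite{BK1,K}.

\begin{lemma}\label{l:mix}
Put $\nu_0=n\int_0^t\omega_\tau\,d\tau$ and $\nu_1=n\int_t^1\omega_\tau\,d\tau$. Then
\[
 n\sigma=\nu_0+\nu_1,\qquad \E\nu=\nu_0,\qquad \E V(x)=n\int_0^tg_\tau(x)\,d\tau.
\]
In particular $\E\Phi_t=nM(t)$. For every interval $I\subset S$ and $i\in\{0,1\}$,
\begin{equation}\label{eq:slack}
 k\omega(I)\le CJ^{2/5}\big(J^{2/5}+\nu_i(I)\big),\qquad
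 n\sigma(I)\le CJ^{2/5}\big(J^{2/5}+\nu_1(I)\big).
\end{equation}
\end{lemma}
\begin{proof}
The substitution $1-r(\tau)^2=(1-x^2)v$ shows that the density of $\int_0^1\omega_\tau\,d\tau$ at $x$ is
\begin{equation}\label{eq:dens}
 \frac{\gamma-1/2}{\pi}(1-x^2)^{\gamma-1}\int_0^1v^{\gamma-3/2}(1-v)^{-1/2}\,dv.
\end{equation}
This probability measure is therefore $\sigma$.

Let $\tau<t$. By \eqref{eq:pot}, the probability measure $\int\omega^y\,\omega_\tau(dy)$ on $S$ has constant potential on $S$, so it equals $\omega$. Integrating \eqref{eq:pot} against $\omega_\tau$ then gives $\int g(x,y)\,\omega_\tau(dy)=g(x)-g_\tau(x)$; there is no additive constant, because both sides vanish on $S$. For $\tau\ge t$ the measure $\omega_\tau$ is carried by $S$. Integration over $\tau$ gives the formulas for $\E\nu$ and $\E V$.

For $x\in S$ put $\zeta=(r^2-x^2)/(1-x^2)$, and compare densities at $x$. The density of $\nu_0$ lies between $k/(\pi\sqrt{1-x^2})$ and the density of $k\omega$. The measure $\nu_1$ corresponds to the range $1-\zeta<v<1$ in \eqref{eq:dens}, so its density is at least $c\sqrt\zeta$ times that of $n\sigma$. Thus, as densities,
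\[
 k\omega\le\zeta^{-1/2}\nu_0\le\zeta^{-1/2}n\sigma\le C\zeta^{-1}\nu_1,\qquad n\sigma\le k\omega+\nu_1.
\]
On the set where $\zeta\le J^{-2/5}$ we have $r^2-x^2\le2J^{-2/5}(1-r^2)$. By \eqref{eq:J}, this set has $k\omega$-measure at most $CJ^{4/5}$. Using the density bounds on its complement proves \eqref{eq:slack}.
\end{proof}

\begin{lemma}\label{l:moments}
For $r<|x|\le1$ put $\rho(x)=\sqrt{x^2-r^2}\big/\big(|x|\sqrt{1-r^2}\big)\in(0,1]$. Then
\begin{equation}\label{eq:moments}
 \E V(x)\ge cJ\rho(x)^3,\qquad n\int g(x,y)^2e^{g(x,y)/8}\,\sigma(dy)\le CJ\rho(x).
\end{equation}
The function $W$ is positive and continuous on $(0,1)$ and satisfies \eqref{eq:Wsmall}.
\end{lemma}
\begin{proof}
Put $\xi=(x^2-r^2)/(1-r^2)\asymp\rho(x)^2$. Write $\tau=tv^{\gamma-1/2}$, so that $1-r(\tau)^2=(1-r^2)v$. If $1-\xi/2<v<1$, then
\[
 g_\tau(x)\ge\sqrt{x^2-r(\tau)^2}\ge\sqrt{(1-r^2)\xi/2}.
\]
These values of $\tau$ fill an interval of length at least $ct\xi$. Lemma~\ref{l:mix} now gives the first bound.

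The map $z\mapsto\sqrt{1-r^2/z^2}$ sends the complement of $S$ two-to-one onto the right half-plane. Hence, for $r<|y|\le1$,
\begin{equation}\label{eq:gsum}
 g(x,y)+g(x,-y)=h\big(\rho(y)/\rho(x)\big),\qquad h(v)=\log\frac{1+v}{|1-v|}.
\end{equation}
The image of $n\sigma|_{(r,1)}$ under $\rho$ has density
\begin{equation}\label{eq:image}
 c_\gamma J\,r\rho(1-\rho^2)^{\gamma-1}\big(1-(1-r^2)\rho^2\big)^{-\gamma-1/2}\le CJ\rho(1-\rho)^{\gamma-1}.
\end{equation}
The function $(1-\rho)^{\gamma-1}$ is square integrable, since $\gamma>1/2$. By the Cauchy--Schwarz inequality, the second quantity in \eqref{eq:moments} is at most
\[
 CJ\left(\rho(x)^3\int_0^\infty h(v)^4e^{h(v)/4}v^2\,dv\right)^{1/2}\le CJ\rho(x).
\]
The integral converges because $h$ has a logarithmic singularity at $1$ and $h(v)\sim2/v$ at infinity.

The function $G_t$ is not constant, and $G_t(\lambda)\le\log(C/(1-\lambda))$ for $t\le t_0$. So $W$ is positive and continuous. Now let $t\to0$. For $\lambda<-r$ we have $0\le G_t(\lambda)\le\arcosh(1/r)\to0$. By \eqref{eq:gsum} with $x=1$, it follows that $G_t(\lambda)=2\artanh\rho(\lambda)+o(1)$ uniformly for $\lambda>r$. Then \eqref{eq:image} gives $\E G_t(\lambda_1)^2\sim\kappa_\gamma J/n$ and $\E G_t(\lambda_1)=O(J/n)$. Since $J/n=t^{2/(2-\alpha)}$, this is \eqref{eq:Wsmall}.
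\end{proof}

The next lemma collects the properties of the sample that the polynomial estimates use. Write $\bar\beta=\E\beta$. By Lemma~\ref{l:mix}, $\bar\beta=k\omega-\nu_0|_S\le k\omega$. Its total mass is $2u(r)\le CJ$.

\begin{lemma}\label{l:good}
With probability at least $1-C/J$, all of the following hold.
\begin{enumerate}
\item[(a)] For every $x$ and every interval $I\subset[x,1]$,
\[
 |N(I)-n\sigma(I)|\le CL(x)\big(1+\sqrt{n\sigma(I)}\big).
\]
\item[(b)] For every interval $I\subset S$,
\[
 |\beta(I)-\bar\beta(I)|\le C\log J\,\big(1+\bar\beta(I)^{1/2}\big).
\]
In particular, at most $CJ$ eigenvalues lie outside $S$.
\item[(c)] Each $\lambda_j$ is at distance at least $n^{-\alpha}e^{-CL(\lambda_j)}$ from the other eigenvalues and from $-r$, $r$ and $1$.
\item[(d)] $|\log(nw_j)|\le CL(\lambda_j)$ for all $j$, and $\sum_je^{-2L(\lambda_j)}\le1$.
\item[(e)] For each $\lambda_j\notin S$,
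\[
 V_j:=kg(\lambda_j)-\sum_{i\ne j}g(\lambda_j,\lambda_i)\ge-2J^{2/5}\log J.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The variables $u_j=u(\lambda_j)$ are independent and uniform on $[0,n]$, so
\begin{equation}\label{eq:sum}
 \E\sum_j(J+u_j)^{-2}\le1/J.
\end{equation}
If $Y$ is a sum of independent $[0,1]$-valued variables and $a\ge1$, Bernstein's inequality gives $\P\big(|Y-\E Y|>Ca(1+\sqrt{\E Y})\big)\le2e^{-3a}$.

For (a), apply this to the number of $u_j$ in $[l,m]$, for integers $0\le l<m\le n$, with $a=\log(J+m)$. The failure probabilities sum to at most $C/J$. A general interval is handled by rounding its endpoints inward and outward. For (b), cut $S$ into at most $CJ$ intervals of $\bar\beta$-mass at most $1$. Apply the inequality with $a=\log J$ to the $O(J^2)$ unions of consecutive pieces, and round in the same way. The number of eigenvalues outside $S$ is $\beta(S)$.

For (c), a union bound and \eqref{eq:sum} show that, with probability at least $1-C/J$, each $u_j$ is at distance at least $(J+u_j)^{-2}$ from the other $u_i$ and from $u(-r)$, $u(r)$ and $0$. Moreover, if $|x-y|\le n^{-\alpha}\delta$ with $\delta\le1$, then $|u(x)-u(y)|\le e^{CL(x)}\sqrt\delta$. For $\gamma\ge1$ this follows by bounding the density of $\sigma$ by $C(1-x+n^{-\alpha})^{\gamma-1}$. For $\gamma<1$ it follows from $\sigma(I)\le C|I|^\gamma$. Together these facts give (c).

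For (d), realize the weights as $w_j=\chi_j/\sum_i\chi_i$. Here the $\chi_j$ are independent squared moduli of standard real or complex Gaussians, independent of the eigenvalues. We have $\P(|\log\chi_j|>4a)\le Ce^{-2a}$, and $n/2\le\sum_i\chi_i\le2n$ with probability at least $1-C/n$. The first claim follows from \eqref{eq:sum} and a union bound. The second follows from \eqref{eq:sum} and Markov's inequality.

For (e), condition on $\lambda_j=x\notin S$ and put $\theta=J^{-2/5}\le1/8$. Since $e^{\theta g}-1\le\theta g+\theta^2g^2e^{g/8}$ for $g\ge0$, Lemma~\ref{l:moments} gives
\[
 \E\big[e^{-\theta V_j}\mid\lambda_j=x\big]
 \le\exp\big(-c\theta J\rho(x)^3+C\theta^2J\rho(x)\big)\le\exp(C\theta^{5/2}J)\le C.
\]
So the conditional probability of failure is at most $CJ^{-2}$. The expected number of eigenvalues outside $S$ is $O(J)$, and a union bound finishes the proof.
\end{proof}

The next three lemmas are deterministic statements on the event of Lemma~\ref{l:good}.

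\begin{lemma}\label{l:select}
There is a set $T$ of eigenvalues, containing all those outside $S$, whose counting measure $N_T$ satisfies
\[
 |R(x)|\le CJ^{2/5}L(x)^2\quad(x\in S),\qquad\text{where } R(x)=(N_T-\nu)([x,r]).
\]
In particular $\big||T|-k\big|=|R(-r)|\le CJ^{2/5}\log^2n$.
\end{lemma}
\begin{proof}
On $S$ we have
\[
 \nu=\nu_0-(\beta-\bar\beta),\qquad N-\nu=\nu_1+(N-n\sigma)+(\beta-\bar\beta).
\]
Let $I\subset[x,r]$ be an interval. By (a), (b) and \eqref{eq:slack}, the random terms accompanying $\nu_i(I)$ are at most
\[
 CL(x)\big(J^{2/5}(J^{2/5}+\nu_i(I))\big)^{1/2}\le\nu_i(I)+CJ^{2/5}L(x)^2
\]
in absolute value. Therefore, with $D(x)=CJ^{2/5}L(x)^2$,
\begin{equation}\label{eq:feasible}
 \nu(I)\ge-D(x),\qquad (N-\nu)(I)\ge-D(x).
\end{equation}

Go through the eigenvalues in $S$ from right to left. Select $\lambda$ if the number already selected in $(\lambda,r]$ is less than $\nu([\lambda,r])$, and reject it otherwise. Then $R<1$ at selected points, $R\ge0$ at rejected points, and $R(r)=0$.

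Let $y$ be the leftmost selected point of $[x,r]$, or $y=r$ if there is none. By \eqref{eq:feasible}, $R(x)=R(y)-\nu([x,y))\le1+D(x)$. Now let $y$ be the leftmost rejected point, or $y=r$ if there is none. Then $R(x)=R(y)+(N-\nu)([x,y))\ge-D(x)$.
\end{proof}

\begin{lemma}\label{l:product}
For an eigenvalue $x$ put
\[
 \Pi(x)=\sum_{y\in T\setminus\{x\}}\log\frac{|x-y|}{1-y}.
\]
Then $\Pi(x)\ge-\Phi_t-CJ^{2/5}L(x)^3$. If $x\in S$, then also $\Pi(x)\le-\Phi_t+CJ^{2/5}L(x)^3$.
\end{lemma}
\begin{proof}
Write $L=L(x)$ and $d=1-x$. Let $\eta=n^{-\alpha}e^{-C_1L}$, with $C_1$ large enough that $2\eta$ is smaller than the distance in (c). Put
\[
 \psi(y)=\log\frac{\max(|x-y|,\eta)}{1-y}.
\]
This is the mean of $\log(|z-y|/(1-y))$ over the circle $|z-x|=\eta$. Let $\overline V$ be the mean of $V$ over that circle. Since $\log(d/\eta)=O(L)$, (c) and \eqref{eq:V} give
\begin{equation}\label{eq:two}
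 \int\psi\,dN_T=\Pi(x)+O(L),\qquad\int\psi\,d\nu=\overline V-\Phi_t.
\end{equation}

We first compare these integrals. The measure $N_T-\nu$ is carried by $S$, so
\[
 \int\psi\,d(N_T-\nu)=\psi(-r)R(-r)+\int_{-r}^rR(y)\psi'(y)\,dy.
\]
Consider the points $y\in S$ with $1-y\le2d$. There $L(y)\le CL$ and
\[
 \log\frac{\eta}{2d}\le\psi(y)\le\log\frac{d}{1-r}.
\]
As $1-r\ge cn^{-\alpha}$, we get $|\psi(y)|\le CL$. The function $\psi$ has at most three intervals of monotonicity. By Lemma~\ref{l:select}, this range contributes $O(J^{2/5}L^3)$. For $1-y>2d$ we have
\[
 |\psi(y)|\le\frac{2d}{1-y},\qquad|\psi'(y)|\le\frac{2d}{(1-y)^2},\qquad L(y)\le L+C\log\frac{1-y}{d},
\]
and this range contributes $O(J^{2/5}L^2)$. The same bounds cover the boundary term, whichever range contains $-r$. So \eqref{eq:two} gives
\begin{equation}\label{eq:Pi}
 \Pi(x)=\overline V-\Phi_t+O(J^{2/5}L^3).
\end{equation}

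Suppose that $x\in S$. Then $V(x)=0$, so
\[
 \overline V=\int_{|\xi-x|<\eta}\log\frac{\eta}{|x-\xi|}\,\nu(d\xi).
\]
For $r<|y|\le1$ we have $|y-\xi|\ge2\sqrt{(|y|-r)(r-|\xi|)}$, so the density of $\omega^y$ is at most $C/(r-|\xi|)$. By (b), the density of $\nu$ on $S$ is bounded in absolute value by
\[
 Ck(r-|\xi|)^{-1/2}+CJ(r-|\xi|)^{-1}.
\]
By (c) and $k\le n^{\alpha/2}J$, this is at most $n^\alpha e^{C_2L}$ for $|\xi-x|<\eta$, with $C_2$ independent of $C_1$. Taking $C_1\ge C_2$ gives $|\overline V|\le2$.

Suppose that $x=\lambda_j\notin S$. By (c), the function $V+g(\cdot,x)$ is harmonic on the disk $|z-x|\le\eta$, and its value at $x$ is $V_j$. The mean of $g(\cdot,x)$ over the circle is
\[
 \log\frac{1-\phi(x)^2}{\eta|\phi'(x)|}=\log\frac{2(x^2-r^2)}{r\eta}\le CL,
\]
because $x^2-r^2\le(J/n)^\alpha$. By (e), $\overline V\ge-CJ^{2/5}L$. In both cases the lemma follows from \eqref{eq:Pi}.
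\end{proof}

The errors in Lemma~\ref{l:product} grow as $x$ moves away from $1$. We absorb them with a fast decreasing polynomial of small degree. Such polynomials are studied in \cite{IT}; a standard product construction suffices here.

\begin{lemma}\label{l:damp}
There is a polynomial $q$ of degree at most $4k/J$, with $q(1)=1$, such that for every fixed $C_0$ and all sufficiently large $J$,
\[
 \sum_j|q(\lambda_j)|\exp\big(C_0J^{2/5}L(\lambda_j)^3\big)\le\exp(J^{3/7}).
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil k/J\rceil$ and $m_i=\lfloor\ell/i^2\rfloor$, and define
\[
 q(\cos\theta)=\prod_{i\ge1}\frac{\sin((m_i+\frac12)\theta)}{(2m_i+1)\sin(\theta/2)}.
\]
Then $q(1)=1$ and $\deg q=\sum_im_i\le2\ell\le4k/J$. The $i$th factor is at most $\min\{1,i^2/(\ell\sin(\theta/2))\}$ in absolute value. Counting the factors that are at most $1/e$, and using \eqref{eq:J}, we obtain
\[
 \log|q(x)|\le1-c\big(\ell^2(1-x)\big)^{1/4}\le1-c\big(u(x)/J\big)^{\alpha/4}.
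\]
Choose $K=K(\alpha)$ large, and consider the cases $u(x)\le J^K$ and $u(x)>J^K$. In the second case the negative term dominates $(C_0+2)J^{2/5}L(x)^3$ for large $J$. In the first case $L(x)\le C\log J$. Since $2/5<3/7$, in both cases
\[
 \log|q(x)|+C_0J^{2/5}L(x)^3+2L(x)\le J^{3/7}
\]
for large $J$. Now exponentiate and sum, using (d).
\end{proof}

\begin{proposition}\label{p:key}
With probability at least $1-C/J$, the following hold for integers $m\ge0$:
\begin{align*}
 \log E_0(m)&\le-\tfrac12\log n-\Phi_t+J^{3/7}&&\text{if }m\ge k(1+J^{-4/7}),\\
 \log E_2(m)&\ge(\alpha-\tfrac12)\log n-\Phi_t-J^{3/7}&&\text{if }m\le k(1-J^{-4/7}).
\end{align*}
\end{proposition}
\begin{proof}
We work on the event of Lemma~\ref{l:good}. By \eqref{eq:J}, $\log n=\log J+\frac2\alpha\log(k/J)$, so $\log^2n\le C(k/J)\log^2J$. Lemmas~\ref{l:select} and~\ref{l:damp} therefore give
\begin{equation}\label{eq:degree}
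 \big||T|-k\big|+\deg q+1\le CkJ^{-3/5}\log^2J\le kJ^{-4/7}.
\end{equation}

For the upper bound, take
\[
 p(z)=q(z)\prod_{y\in T}\frac{z-y}{1-y}.
\]
Then $p(1)=1$, and $\deg p\le m$ by \eqref{eq:degree}. This polynomial vanishes on $T$, and the remaining eigenvalues lie in $S$. By (d) and Lemmas~\ref{l:product} and~\ref{l:damp},
\[
 \|p\|_0\le\sum_{\lambda_j\notin T}\sqrt{w_j}\,|q(\lambda_j)|e^{\Pi(\lambda_j)}\le n^{-1/2}\exp(-\Phi_t+J^{3/7}).
\]

For the lower bound, let $p$ be any polynomial of degree at most $m$ with $p(1)=1$. By (d),
\[
 |p(\lambda_j)|\le(1-\lambda_j)w_j^{-1/2}\|p\|_2\le n^{1/2-\alpha}e^{CL(\lambda_j)}\|p\|_2.
\]
By \eqref{eq:degree}, $\deg(pq)<|T|$. Lagrange interpolation on $T$ and the same two lemmas give
\[
 1=(pq)(1)\le\sum_{x\in T}|p(x)q(x)|e^{-\Pi(x)}\le n^{1/2-\alpha}\exp(\Phi_t+J^{3/7})\,\|p\|_2.\qedhere
\]
\end{proof}

Definition~\ref{d:MW} and Lemma~\ref{l:moments} show that, for $0<t\le t_0$,
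\begin{equation}\label{eq:orders}
 nM(t)\asymp ntM'(t)\asymp nW(t)\asymp J.
\end{equation}
The functions $M'$ and $W$ are positive and continuous, and each is asymptotic to a constant times a power of $t$ at $0$. Hence each changes by a factor $1+o(1)$ when $t$ does. We use this in both remaining proofs.

\begin{proof}[Proof of Theorem~\ref{t:error}]
First let $t=t(n)\le t_0$ be any sequence with $J\to\infty$. By Lemma~\ref{l:mix},
\[
 Z_n(t):=\frac{nM(t)-\Phi_t}{\sqrt{nW(t)}}
 =\frac{1}{\sqrt{nW(t)}}\sum_{j=1}^n\big(G_t(\lambda_j)-\E G_t(\lambda_j)\big).
\]
Lemma~\ref{l:moments} at $x=1$ gives $n\E G_t(\lambda_1)^3\le CJ$, while $nW(t)\asymp J$. By Lyapunov's theorem, $Z_n(t)$ converges to a standard normal variable.

To prove independence from $X$, fix $y>0$. Replace each eigenvalue in $[1-yn^{-\alpha},1]$ by an independent draw from $\sigma$ conditioned on the complement of this interval. The new sample is independent of the set of replaced indices, and hence of the event $\{n^\alpha\mu>y\}$. The number of replacements is bounded in probability. For $\lambda>r$,
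\[
 G_t(\lambda)\le\log\frac{CJ^\alpha}{n^\alpha(1-\lambda)},
\]
and $G_t\le C$ elsewhere. So the largest summand in either sample is $O(\log J)$ in probability. The replacement thus changes $Z_n(t)$ by $o(1)$ in probability. It follows that $(Z_n(t),n^\alpha\mu)\to(Z,X)$ with independent components.

Now let $t=k/n$ and choose $t_0\in(\limsup k/n,1)$. The hypothesis $k/n^{\alpha/2}\to\infty$ means that $J\to\infty$. Put $t_\pm=t(1\pm2J^{-4/7})$. Apply the lower bound of Proposition~\ref{p:key} at $t_+$ and the upper bound at $t_-$, both with $m=k$. Since $\log(n^\alpha\mu)$ is bounded in probability, with probability tending to one
\begin{align*}
 -\Phi_{t_+}-CJ^{3/7}&\le\log\big(n^{1/2-\alpha}E_2(k)\big)\\
 &\le\log\big(n^{1/2-\alpha}\mu^{-1}E_0(k)\big)\le-\Phi_{t_-}+CJ^{3/7}.
\end{align*}
By \eqref{eq:orders}, $n|M(t_\pm)-M(t)|\le CJ^{3/7}=o(\sqrt J)$. Also $W(t_\pm)/W(t)\to1$. By Proposition~\ref{p:sandwich}, the normalized variable in the theorem therefore lies between $Z_n(t_+)+o(1)$ and $Z_n(t_-)+o(1)$, with errors that vanish in probability. Both bounds have the asserted joint limit with $n^\alpha\mu$. The same argument applies to $\mu^{-1}E_0(k)$, and hence to $n^\alpha E_0(k)$.
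\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The hypotheses give $\limsup t_n<1$. By \eqref{eq:orders}, the value of $J$ at $t_n$ is comparable to $H_n$, so it tends to infinity. Put
\[
 a_n=\frac{\sqrt{nW(t_n)}}{M'(t_n)}\asymp\frac{nt_n}{\sqrt J}.
\]
Then $a_n=o(nt_n)$, and $a_n\to\infty$ by \eqref{eq:J}. Fix $z\in\mathbb R$ and let $k=\lfloor nt_n+za_n\rfloor$. We have $k/(nt_n)\to1$, so Theorem~\ref{t:error} applies. The mean value theorem gives
\[
 nM(k/n)=H_n+(z+o(1))\sqrt{nW(k/n)}.
\]
Recall that $\log\epsilon=(\alpha-\frac12)\log n-H_n$. So each of the events $\{E_2(k)<\epsilon\}$ and $\{\mu^{-1}E_0(k)<\epsilon\}$ says that the corresponding normalized variable in Theorem~\ref{t:error} is less than $z+o(1)$. By Proposition~\ref{p:sandwich}, for every $y>0$,
\[
 \P\big(k_\epsilon^{(s)}\le nt_n+za_n,\ n^\alpha\mu>y\big)\to\P(Z\le z)\,\P(X>y).
\]
For the residual criterion, $\{k_\epsilon^*\le k\}=\{n^\alpha E_0(k)<n^\alpha\epsilon\}$. The same computation applies with $n^\alpha\epsilon$ in place of $\epsilon$.
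\end{proof}

\appendix
\section{Other eigenvalue densities}\label{a:other}

We prove Theorem~\ref{t:univ} by comparison with the uniform ensemble of size $n'=\lfloor2f(1)n\rfloor$. Quantities for that ensemble carry a prime. Constants may depend on $f$.

Let $I=[1-n^{-2/5},1]$. The total variation distance between the binomial law with parameters $(n,a)$ and the Poisson law of mean $na$ is at most $a$. So the restriction of each spectrum to $I$ is within $o(1)$ of a Poisson process, of intensity $nf$ or $n'/2$ respectively. By the Hellinger bound, the squared total variation distance between these Poisson processes is at most
\[
 \int_I\big(\sqrt{nf(x)}-\sqrt{n'/2}\big)^2dx=O(n^{-1/5}).
\]
We may therefore couple the ensembles so that, with probability tending to one, they have the same eigenvalues in $I$, carrying the same variables $\chi_j$ from the proof of Lemma~\ref{l:good}. Again with probability tending to one, the following hold:
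\begin{itemize}
\item $\mu=\mu'$, and corresponding weights in $I$ agree up to a bounded factor;
\item all weights in both ensembles exceed $n^{-5}$;
\item neither spectrum leaves a gap longer than $Cn^{-1}\log n$ in $[-1,1]$.
\end{itemize}
The last property uses $\inf f>0$.

Let $s\in\{0,2\}$ and $m\le\sqrt n\log n$. Let $p$ be a real polynomial attaining $E_s(m)$, and put $B=\max_j|p(\lambda_j)|\le n^3E_s(m)$. The set $\{x\in[-1,1]:|p(x)|>B\}$ has at most $2m+1$ components, and none contains an eigenvalue. Its measure $\delta$ is thus at most $Cn^{-1/2}\log^2n$. The Remez inequality \cite[Theorem 5.1.1]{BE} states that
\[
 \max_{[-1,1]}|p|\le B\,T_m\Big(\frac{2+\delta}{2-\delta}\Big),
\]
where $T_m$ is the Chebyshev polynomial. The right side is at most
\[
 Be^{Cm\sqrt\delta}\le\exp(Cn^{1/4}\log^2n)\,E_s(m).
\]

Let $q$ be the Chebyshev polynomial of degree $\ell=\lceil n^{0.48}\rceil$ for the interval $[-1,1-n^{-2/5}]$, normalized by $q(1)=1$. Then $|q|\le1$ on $I$, and $|q|\le2\exp(-cn^{0.28})$ on the rest of $[-1,1]$. Use $pq$ as a test polynomial for the uniform ensemble. The eigenvalues in $I$ contribute at most $CE_s(m)^2$ to its squared norm, and the others contribute $o(E_s(m)^2)$. Thus $E'_s(m+\ell)\le CE_s(m)$. Exchanging the ensembles, we obtain
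\begin{equation}\label{eq:compare}
 cE_s'(m+\ell)\le E_s(m)\le CE_s'(m-\ell),\qquad\ell\le m\le\sqrt n\log n.
\end{equation}

Finally, fix $z\in\mathbb R$ and take $m=\lfloor\sqrt{n'}(\sqrt{\log n}+z)\rfloor$. Since $\ell=o(\sqrt n)$, the functions $M$ and $W$ for $\gamma=1$ satisfy
\[
 n'M\Big(\frac{m\pm\ell}{n'}\Big)=\tfrac12\log n'+(z+o(1))\sqrt{\log n},\qquad
 n'W\Big(\frac{m\pm\ell}{n'}\Big)\sim\log4\cdot\log n.
\]
By Theorem~\ref{t:error} and \eqref{eq:compare}, both $\log E_2(m)/\sqrt{\log n}$ and $\log(\mu^{-1}E_0(m))/\sqrt{\log n}$ converge in distribution to $\sqrt{\log4}\,Z-z$. Proposition~\ref{p:sandwich} then gives $\P(k_\epsilon^{(s)}\le m)\to\P(\sqrt{\log4}\,Z\le z)$, which proves Theorem~\ref{t:univ}. \qed

\begin{thebibliography}{BKMM07}

\bibitem[BKMM07]{BKMM} J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin and P. D. Miller, \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}, Princeton University Press, 2007.

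\bibitem[BK01a]{BK1} B. Beckermann and A. B. J. Kuijlaars, \emph{Superlinear convergence of conjugate gradients}, SIAM J. Numer. Anal. \textbf{39} (2001), 300--329.

\bibitem[BK01b]{BK2} B. Beckermann and A. B. J. Kuijlaars, \emph{On the sharpness of an asymptotic error estimate for conjugate gradients}, BIT \textbf{41} (2001), 856--867.

\bibitem[BE95]{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem[CR92]{CR} D. Coppersmith and T. J. Rivlin, \emph{The growth of polynomials bounded at equally spaced points}, SIAM J. Math. Anal. \textbf{23} (1992), 970--983.

\bibitem[DeT19]{DT} P. Deift and T. Trogdon, \emph{The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic}, arXiv:1901.09007.

\bibitem[DiT21]{DiT} X. Ding and T. Trogdon, \emph{The conjugate gradient algorithm on a general class of spiked covariance matrices}, arXiv:2106.13902.

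\bibitem[DS97]{DS} P. D. Dragnev and E. B. Saff, \emph{Constrained energy problems with applications to orthogonal polynomials of a discrete variable}, J. Anal. Math. \textbf{72} (1997), 223--259.

\bibitem[GV61]{GV} G. H. Golub and R. S. Varga, \emph{Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods}, Numer. Math. \textbf{3} (1961), 147--168.

\bibitem[HS52]{HS} M. R. Hestenes and E. Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 409--436.

\bibitem[IT90]{IT} K. G. Ivanov and V. Totik, \emph{Fast decreasing polynomials}, Constr. Approx. \textbf{6} (1990), 1--20.

\bibitem[Kui06]{K} A. B. J. Kuijlaars, \emph{Convergence analysis of Krylov subspace iterations with methods from potential theory}, SIAM Rev. \textbf{48} (2006), 3--40.

\bibitem[PS75]{PS} C. C. Paige and M. A. Saunders, \emph{Solution of sparse indefinite systems of linear equations}, SIAM J. Numer. Anal. \textbf{12} (1975), 617--629.

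\bibitem[PT20]{PT} E. Paquette and T. Trogdon, \emph{Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices}, arXiv:2007.00640.

\bibitem[Rak96]{R} E. A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math. \textbf{187} (1996), 1213--1228.

\bibitem[ST97]{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem[SV86]{SV} A. van der Sluis and H. A. van der Vorst, \emph{The rate of convergence of conjugate gradients}, Numer. Math. \textbf{48} (1986), 543--560.

\bibitem[ZT19]{ZT} Y. Zhang and T. Trogdon, \emph{A probabilistic analysis of the Neumann series iteration}, arXiv:1909.07506.

\end{thebibliography}
\end{document}
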